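# Nested Neural Networks of Order-Optimal Capacity and Lifetime at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of noisy neurons forget. Consider $N$ binary neurons in a cube of dimension $D\ge2$, with symmetric, bounded and local synapses, updated by the Glauber rule at inverse temperature $\beta\ge1$. No such network retains more than $O(N(\beta/\ln\tau)^{1/(D-1)})$ bits for time $\tau$. Nested Hebbian networks attain this order for all sufficiently large $\beta$ and $N$, throughout the range $\beta\le\ln\tau\le c\beta N^{(D-1)/D}$. Their subnetworks have at most five neurons, and their nesting degree and wire lengths are bounded. The stored patterns form a designed code, some neurons are hidden, and the network starts from a thermal state near the pattern. The main step shows that nested layers of redundant checks turn any energy barrier of a local parity code, above a polylogarithmic threshold, into an exponential lifetime, at a constant-factor cost in volume.

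## 1 Introduction

A biological memory must last much longer than the state of any one neuron. Its neurons are unreliable, its synapses have limited strength, and most of its fibers are short. How much a network can store under these restrictions depends on how long the information is to be kept.

In the Hopfield model [1], the neurons have states $x_i=\pm1$, thresholds $\theta_i$ and symmetric synaptic parameters $T_{i,j}$, with $T_{i,i}=0$. Noise is commonly represented by the Glauber rule [2], [3]. Each neuron is updated at the times of an independent Poisson clock of rate one, and takes the value $s=\pm1$ with probability

$$\frac{e^{\beta s h_i}}{2\cosh\beta h_i},\qquad h_i=\sum_jT_{i,j}x_j-\theta_i. \tag{1}$$

The resulting process $X(t)$ is reversible with respect to the Boltzmann distribution

$$\pi(x)\propto e^{-\beta E(x)},\qquad E(x)=-\sum_{i<j}T_{i,j}x_ix_j+\sum_i\theta_ix_i. \tag{2}$$

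The *capacity at time* $\tau$, denoted by $I(\tau)$, is the largest mutual information, in bits, between $X(0)$ and $X(\tau)$, over all distributions of $X(0)$. We place the neurons at the $N=L^D$ sites of a lattice cube of side $L$.

Baram [4] proposed building a memory from small overlapping subnetworks, arranged in layers of different spatial periods, each storing a few subpatterns by the Hebbian rule. He argued that such nested networks combine vast capacity, high stability and economical wiring. His analysis concerned noiseless updates. Under (1), a module of bounded size forgets in bounded time unless the rest of the network supports it. A ferromagnetic cube of side $L$ remembers for a time exponential in $L^{D-1}$ at low noise (Thomas [5]), but it holds one bit. Expander codes [6] give exponentially many robust memories (Chaudhuri and Fiete [7]) and long thermal lifetimes (see Hong, Guo and Lucas [8]), but they require long wires.

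For local wiring, Bravyi, Poulin and Terhal [9] bounded the size of a code in terms of its distance. Yoshida [10] approached their bound with fractal codes, and Baspin [11] and Lin, Wills and Hsieh [12] obtained optimal local codes, the latter with optimal energy barriers. A barrier does not by itself give a long lifetime, because long wires break thermally. Yin, Li, Placke and Khemani [13] have shown the need for local redundancy among the checks.

Hierarchical protection against noise appears in the work of Gács [14], whose automata are irreversible and fall outside (1). Recent thermally stable memories include the quantum memory of Balasubramanian, Davydova and Lin [15] and the perturbation-resistant classical bit of [16]. The closest result to ours is that of Yuan [17], whose quantum memories in $D\ge3$ approach the limits on storage, distance and log-lifetime up to polylogarithmic factors. Upper bounds for quantum memories are given by Douglas and Mghirbi [18].

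The present work determines the classical tradeoff with no logarithmic loss, and attains it with pairwise Hebbian synapses. For $D\ge2$, sufficiently large $\beta$ and $L$, and $\beta\le\ln\tau\le c\beta L^{D-1}$, the best local network has

$$I(\tau)\asymp N\left(\frac{\beta}{\ln\tau}\right)^{1/(D-1)}, \tag{3}$$

with constants independent of $N$, $\tau$ and $\beta$ (Theorems 1 and 4). At the end of this range, a nested network keeps any one of $2^{cL^{D-1}}$ patterns for time $e^{c\beta L^{D-1}}$. The pattern can be read from the visible neurons by Hamming distance (Theorem 3). More generally, every local parity code with energy barrier $\Delta\ge C(\ln L)^{4D}$ can be held for time $e^{c\beta\Delta}$ by a nested network of comparable volume (Theorem 2). In these storage results the network starts from the Boltzmann distribution conditioned on the stored word, or from a suitably chosen single state.

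The upper bound combines known tools: the free-energy method of Holley [19], canonical paths as in Berger, Kenyon, Mossel and Peres [20], and a comparison of entropy with variance as in Diaconis and Saloff-Coste [21]. It is related to the length–time inequalities of Montanari and Semerjian [22]. The main contribution is the construction of the layers. Its analysis removes errors scale by scale, an idea due to Gács [14] and applied to thermal memories by Bravyi and Haah [23].

## 2 Nested Neural Networks

Throughout, $D\ge2$, and spatial distances are measured in the maximum norm. For $w\ge1$, a network is called *$w$-local* if

- $|\theta_i|+\sum_j|T_{i,j}|\le w$ for every neuron $i$, and
- every cube of side $\ell$ contains at most $w\ell^{D-1}$ neurons that are connected to neurons outside it.

The second condition allows sparse long wires, as in the layers of [4]. If, for every $r$, the neurons having a wire of length at least $r$ are at least $cr$ apart, then the count in question is $O(\sum_k(\ell/2^k)^{D-1})=O(\ell^{D-1})$.

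The networks to be constructed belong to a much smaller class. A network is called *$S$-nested* if its thresholds are zero and

$$T_{i,j}=\sum_\alpha \xi^{(\alpha)}_i\xi^{(\alpha)}_j\qquad(i\ne j), \tag{4}$$

where the subpattern $\xi^{(\alpha)}$ has entries $\pm1$ on the $\alpha$'th subnetwork and zeros elsewhere. Each subnetwork has at most five neurons and diameter at most $S$, and each neuron belongs to at most $S$ subnetworks. This is the storage rule of [4], with one subpattern per subnetwork. An $S$-nested network is $2DS$-local.

It is convenient to design these networks through parity checks, laid out as in Forney [24]. A *$b$-system* has finitely many binary variables on the edges of $\mathbb Z^D$, at most $b$ per edge, and finitely many checks at the vertices, at most $b$ per vertex. A check is a nonempty sum, modulo 2, of variables on edges incident to its vertex. The system has *side* $L$ if it lies in a cube of $L^D$ vertices.

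For an assignment $u$ of the variables, $\sigma(u)$ denotes the set of violated checks, that is, those with value 1. The *codewords* are the assignments with $\sigma(u)=\emptyset$. An *$\varepsilon$-distribution* is a distribution of the form

$$P(u)\propto\prod_{c\in\sigma(u)}\varepsilon_c,\qquad 0<\varepsilon_c\le\min(1,\varepsilon). \tag{5}$$

It is invariant under the addition of any codeword.

**Subnetworks.** Consider four neurons $s_1,\dots,s_4$, called a quartet, and add four center neurons. Let the $i$'th center and the quartet form a subnetwork, storing the subpattern that is $-1$ at $s_i$ and $+1$ elsewhere. The contributions to (4) between members of the quartet cancel, and the input to the $i$'th center is $s_1+s_2+s_3+s_4-2s_i$.

If $s_1s_2s_3s_4=1$, the four inputs have magnitudes $2,2,2,2$. Otherwise they have magnitudes $4,0,0,0$. After summation over the centers, the Boltzmann weight of the second case relative to the first is

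$$\eta=\frac{\cosh4\beta}{\cosh^42\beta}<\min(1,8e^{-4\beta}).$$

Now fix a codeword $z$ of a $b$-system. Represent the sign $(-1)^{u_v}$ of a variable $v$ by one neuron if $z_v=1$, and by the product of two neurons if $z_v=0$. Since $z$ satisfies every check, each check becomes a condition $s_1\cdots s_{2m}=1$ on an even number of neurons.

For $m=1$, use a two-neuron subnetwork storing $(1,1)$. A violation then has relative weight $e^{-2\beta}$. For $m=2$, use one quartet. For $m\ge3$, add link neurons $y_1,\dots,y_{m-2}$ and use the quartets

$$(s_1,s_2,s_3,y_1),\ (y_1,s_4,s_5,y_2),\ \dots,\ (y_{m-2},s_{2m-2},s_{2m-1},s_{2m}).$$

As the links vary, the $m-1$ quartet products run once through all sign sequences with product $s_1\cdots s_{2m}$. A violation therefore has relative weight

$$\frac{(1+\eta)^{m-1}-(1-\eta)^{m-1}}{(1+\eta)^{m-1}+(1-\eta)^{m-1}}=\tanh\big((m-1)\operatorname{artanh}\eta\big)\le(m-1)\eta .$$

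Links and centers are private to their check, and every assignment has the same number of representations. The assignment represented by a sample of $\pi$ thus has the form (5).

Attach the neurons of a variable to an endpoint of its edge, and the links and centers of a check to its vertex. Each vertex receives a bounded number of neurons. Replace it by a cube of bounded side $\kappa$, and leave unused neurons disconnected. This proves the following.

**Lemma 1.** *There are $\kappa,S,C$, depending only on $D$ and $b$, such that every $b$-system of side $L$ is represented by an $S$-nested network of side $\kappa L$. For every $\beta>0$, the represented assignment has a $Ce^{-2\beta}$-distribution under $\pi$. A neuron flip changes at most one variable. The variables equal to 1 in a prescribed codeword are represented by single neurons.*

**Layers.** Let $\mathcal P$ be a $b$-system of large side $L$. We shall add redundant checks to it. Fix a large constant $j_0\ge2$, and let $J$ be the least integer with $2^J\ge D\log_2L$. For $j_0\le j\le J$, layer $j$ has spatial period

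$$r_j=(D+1)16^j .$$

In particular, $r_J=O((\ln L)^4)$.

For each $a=0,\dots,D$, partition $\mathbb Z^D$ into the *cells*

$$Q=q+[0,r_j)^D,\qquad q\in a16^j(1,\dots,1)+r_j\mathbb Z^D .$$

Each cell contains $4^j$ concentric boxes

$$Q_i=q+[d_i,r_j-d_i]^D,\qquad d_i=(2i-1)2^j,\qquad 1\le i\le4^j .$$

The smallest box is the *core* of the cell. The boundary vertices of a box form its *shell*, which is connected because $D\ge2$. Since $d_i<16^j/2$, this geometry has two properties.

(G1) *Every vertex lies in a core of each layer.* A single coordinate excludes the vertex from the cores for at most one value of $a$. There are $D$ coordinates and $D+1$ values of $a$.

(G2) *Every vertex lies on at most $D$ shells, over all layers.* The coordinate of a face of $Q_i$ is an odd multiple of $2^j$, and so determines $j$. The nearest multiple of $16^j$ then determines $a$, and the distance to that multiple determines $i$. Hence each coordinate of a vertex accounts for at most one shell.

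The construction proceeds in stages $(j,a)$, with $j$ decreasing from $J$ to $j_0$ and with $a=0,\dots,D$ for each $j$. At a given stage, all variables and checks already present are called *old*. Only cells that contain an old check are treated.

An old variable is *interior* to a box if both ends of its edge lie in the box. Such a variable occurs only in checks located in the box. A set of old checks in the box is *removable* if it is the set of old checks violated by some assignment supported on the interior variables. It is *closed* if its sum contains no interior variable. The removable sets form a vector space over $\mathbb F_2$, and the closed sets form its orthogonal complement.

For each box $Q_i$, choose a closed set $F_i$. Its sum involves only variables on edges leaving $Q_i$, so it can be written as $\sum_v\phi_v$, where $v$ runs over the shell and $\phi_v$ involves edges at $v$. Put a new variable $y_e$ on each edge of a spanning tree of the shell, and put at each shell vertex $v$ the new check

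$$\phi_v+\sum_{e\ni v}y_e . \tag{6}$$

These checks form the *monitor* of $Q_i$. Their sum equals the sum of $F_i$. Hence, if an odd number of the checks in $F_i$ are violated, some check of the monitor is violated. If all old checks are satisfied, exactly one choice of the tree variables satisfies (6).

Choose the $F_i$ independently and uniformly among the closed sets. Suppose that $G$ is a set of fewer than $2^j$ old checks in $Q$, and that $G\cap Q_i$ is removable in $Q_i$ for no $i$. The $4^j$ parities of $|G\cap F_i|$ are then independent fair bits. By (G2), a cell contains at most $(b+D)r_j^D$ checks. The probability that some such $G$ has fewer than $2^j$ odd parities is therefore at most

$$\big(1+(b+D)r_j^D\big)^{2^j}(1+4^j)^{2^j}\,2^{-4^j}.$$

This is less than 1 when $j_0$ is large. In every cell, fix a choice for which no such $G$ exists.

Let $\mathcal P^*$ be the system obtained after the last stage. A stage extends the occupied region by at most $r_j$ in each direction, so the total extension is $O(r_J)$. We have obtained the following.

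**Lemma 2.** *For large $L$, $\mathcal P^*$ is a $(b+D)$-system of side $2L$, and every codeword $z$ of $\mathcal P$ extends uniquely to a codeword $z^*$ of $\mathcal P^*$. Consider any assignment of the system present just after stage $(j,a)$. If it violates fewer than $2^j$ checks in a cell $Q$ of that stage, then for some $i$ the violated old checks in $Q_i$ form a removable set.*

## 3 Information Storage under Noise

Two elementary estimates will be used repeatedly.

First, let $A$ be a set of network states, and suppose that every flip leaving $A$ starts from a subset $\partial\subseteq A$. In the stationary process, the expected number of updates made from $\partial$ by time $\tau$ is $N\tau\pi(\partial)$. The distribution $\pi(\cdot\mid A)$ has density at most $1/\pi(A)$ with respect to $\pi$. It follows that, when the network starts from $\pi(\cdot\mid A)$,

$$P\{X\text{ leaves }A\text{ by time }\tau\}\le N\tau\,\frac{\pi(\partial)}{\pi(A)} . \tag{7}$$

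Second, under any $\varepsilon$-distribution, every fixed set $U$ of checks satisfies

$$P\{U\subseteq\sigma(u)\}\le\varepsilon^{|U|}. \tag{8}$$

This follows from the positivity that underlies the Griffiths inequalities [25]. The weight contributed by the checks outside $U$ is

$$\prod_{c\notin U}\Big(\frac{1+\varepsilon_c}2+\frac{1-\varepsilon_c}2(-1)^{c(u)}\Big),$$

a nonnegative combination of characters. Its sum over a coset of a subspace is thus at most its sum over the subspace. The assignments violating all of $U$, if any exist, form a coset of those satisfying all of $U$. They carry a further factor of at most $\varepsilon^{|U|}$, which proves (8).

### 3.1 Limits on Storage

Suppose that the network is $w$-local and that $\beta\ge1$. In this subsection, constants depend only on $D$ and $w$.

Let $\ell$ be a power of 2, and partition space into cubes of side $\ell$, aligned with a corner of the network. Let $B$ be the set of neurons connected to a neuron outside their own cube. Then $|B|\le2^DwN/\ell$, and $B$ is empty if $\ell\ge L$. Given the states $x_B$, the distribution $\pi$ is a product over the cubes. Let $\nu$ be one of its factors, involving $n\le\ell^D$ neurons.

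Order the sites of the cube so that every dyadic subcube is an interval. A proper initial segment is a union of fewer than $2^D$ dyadic cubes of each side $1,2,\dots,\ell/2$. The synapses leaving it have total magnitude at most $\chi=2^Dw^2\ell^{D-1}$.

Join two states $x,y$ of the $n$ neurons by changing their differing entries in this order. The flip of neuron $i$ is made from the state $v=(y_{<i},x_{\ge i})$. Let $v'=(x_{<i},y_{\ge i})$. Given $v$ and $i$, the state $v'$ determines $x$ and $y$. Moreover,

$$\nu(x)\nu(y)\le e^{4\beta\chi}\nu(v)\nu(v'),$$

because only the synapses across the cut contribute to the difference of the energies. Write $v^i$ for $v$ with neuron $i$ flipped. Applying the Cauchy–Schwarz inequality along each path gives, for every function $g$,

$$\operatorname{Var}_\nu g\le ne^{4\beta\chi}\sum_{v,i}\nu(v)\big(g(v^i)-g(v)\big)^2 . \tag{9}$$

For positive $f$, write $\operatorname{Ent}_\nu f=\nu(f\ln f)-\nu(f)\ln\nu(f)$. If $\nu(f)=1$, then

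$$f\le\frac1{\min\nu}\le e^{3\beta wn},\qquad \nu\big((\sqrt f-1)^2\big)\le2\operatorname{Var}_\nu\sqrt f .$$

The elementary inequality $t\ln t-t+1\le C(1+\ln^+t)(\sqrt t-1)^2$ then gives $\operatorname{Ent}_\nu f\le C\beta n\operatorname{Var}_\nu\sqrt f$. By homogeneity this holds for all positive $f$.

The rate $q_i(v)$ at which neuron $i$ flips is at least $e^{-2\beta w}/2$. Also, $(\sqrt s-\sqrt t)^2\le(s-t)\ln(s/t)$. Combining these facts with (9) gives

$$\operatorname{Ent}_\nu f\le e^{C\beta\ell^{D-1}}\mathcal E_\nu(f),\qquad \mathcal E_\nu(f)=\frac12\sum_{v,i}\nu(v)q_i(v)\big(f(v^i)-f(v)\big)\ln\frac{f(v^i)}{f(v)} .$$

The entropy functional of a product measure is at most the sum of the averaged entropy functionals of its factors ([26], Chapter 4). Hence

$$\sum_{x_B}\pi(x_B)\operatorname{Ent}_{\pi(\cdot\mid x_B)}f\le e^{C\beta\ell^{D-1}}\mathcal E_\pi(f). \tag{10}$$

Let $f_t^x$ be the density of $X(t)$ with respect to $\pi$, given $X(0)=x$. By reversibility, the time derivative of $\operatorname{Ent}_\pi f_t^x$ is $-\mathcal E_\pi(f^x_t)$. This entropy is nonnegative, and its initial value is $-\ln\pi(x)\le3\beta wN$. For any distribution of $X(0)$, there is consequently a time $t\in(0,\tau]$ at which the mean of $\mathcal E_\pi(f_t^{X(0)})$ is at most $3\beta wN/\tau$.

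The mutual information between $X(0)$ and $X(t)$ is at most the mean divergence of the conditional law of $X(t)$ from any fixed distribution. Take the distribution that is uniform on $B$ and equal to $\pi(\cdot\mid x_B)$ elsewhere. By the chain rule, the neurons of $B$ contribute at most $|B|$ bits, and the others contribute the left side of (10), in natural units. Mutual information does not increase between times $t$ and $\tau$. Hence, for a constant $C_0\ge1$,

$$I(\tau)\le|B|+Ne^{C_0\beta\ell^{D-1}}/\tau .$$

If $\ln\tau<2C_0\beta$, we use only $I(\tau)\le N$. Otherwise, take the largest power of two $\ell$ with $2C_0\beta\ell^{D-1}\le\ln\tau$. The first term is then at most $CN(\beta/\ln\tau)^{1/(D-1)}$. The second is at most $N/\sqrt\tau\le N/\ln\tau$, and obeys the same bound. If $\ln\tau\ge C\beta L^{D-1}$ with $C$ large, then $B$ is empty and $N\le\tau^{1/4}$. This proves the following.

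**Theorem 1.** *For $D\ge2$ and $w\ge1$ there is $C$ such that every $w$-local network satisfies, for all $\beta\ge1$ and $\tau>1$,*

$$I(\tau)\le CN(\beta/\ln\tau)^{1/(D-1)} .$$

*If $\ln\tau\ge C\beta L^{D-1}$, then $I(\tau)\le\tau^{-1/4}$.*

### 3.2 Removal of Violations

At any fixed noise level, the number of violated checks can be proportional to the volume, and so far greater than the energy barrier. We shall show that in $\mathcal P^*$ almost all of these violations can be removed locally. The removal is a device of the proof; the network itself only follows (1).

Given an assignment $u$ of $\mathcal P^*$, undo the stages in reverse order, beginning with layer $j_0$. At stage $(j,a)$, call a cell *light* if it currently contains fewer than $2^j$ violated checks. Then discard the variables and checks introduced at that stage.

In each light cell, Lemma 2 supplies a box $Q_i$ whose violated old checks are removable. Add an interior assignment that removes them. Choose the box and the assignment by a fixed rule that depends only on the violated checks in the cell, and make no change if there are none. This creates no violation, and it leaves none in the core of a light cell.

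After all the stages are undone, there remains an assignment $\Phi(u)$ of $\mathcal P$. Since the corrections depend only on violated checks,

$$\Phi(u+z^*)=\Phi(u)+z\quad\text{for every codeword }z. \tag{11}$$

One stage spreads a difference between two assignments by a distance of at most $r_j+1$. These distances sum to $O(r_J)$. Hence

$$\text{changing one variable of }u\text{ changes at most }C(\ln L)^{4D}\text{ variables of }\Phi(u). \tag{12}$$

The surviving violations can be located without reference to the corrections. Put $\sigma_{j_0-1}=\sigma(u)$. Call a cell of layer $j$ *heavy* if it contains at least $2^j$ members of $\sigma_{j-1}$. Let $\sigma_j$ consist of the members of $\sigma_{j-1}$ that lie in some heavy cell of layer $j$.

We claim that the violations remaining after layer $j$ is undone belong to $\sigma_j$. By induction, all violations present while this layer is being undone belong to $\sigma_{j-1}$. By (G1), a surviving violation lies in the core of some cell of the layer. That cell was not light at its stage, so it is heavy, which proves the claim. In particular,

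$$\sigma(\Phi(u))\subseteq\sigma_J . \tag{13}$$

Let $\bar u$ be the restriction of $u$ to the variables of $\mathcal P$, and let $d$ denote Hamming distance. Layer $j$ makes corrections only in cells that contain a member of $\sigma_{j-1}$. Therefore

$$d(\Phi(u),\bar u)\le(D+1)Db\sum_{j=j_0}^Jr_j^D\,|\sigma_{j-1}| . \tag{14}$$

### 3.3 Random Violations

Suppose now that $u$ has an $\varepsilon$-distribution on $\mathcal P^*$. In this subsection, constants may depend on $D$, $b$ and $j_0$, but not on the number of layers.

Fix $k$ with $j_0-1\le k\le J$, put $\lambda=2^{-2^k}$, and let $W\ge\max(1,\lambda L^D)$. We show that

$$P\{|\sigma_k|\ge W\}\le(C\varepsilon)^W. \tag{15}$$

Suppose that $|\sigma_k|\ge W$, and set $U_k=\sigma_k$. For $j=k,k-1,\dots,j_0$, choose for each member of $U_j\subseteq\sigma_j$ a heavy cell of layer $j$ containing it. Let $\mathcal Q_j$ be the family of chosen cells, and let $U_{j-1}$ consist of all members of $\sigma_{j-1}$ in these cells. Then $U_j\subseteq U_{j-1}$.

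The final set $U=U_{j_0-1}$ is contained in $\sigma(u)$ and has size $m\ge W$. Each cell of $\mathcal Q_j$ contains at least $2^j$ members of $U$, and each check lies in $D+1$ cells of a layer. Hence

$$|\mathcal Q_j|\le(D+1)m\,2^{-j}. \tag{16}$$

We count the sets $U$ of size $m$ that can arise in this way, beginning with the case $k\ge j_0$.

A set of $M$ elements has at most $\lambda^{-s}e^{\lambda M}$ subsets of size at most $s$. At most $(D+1)(2L)^D$ cells of layer $k$ contain a check. By (16) and $\lambda L^D\le m$, the number of choices for $\mathcal Q_k$ is at most

$$2^{(D+1)m}\,e^{(D+1)2^Dm}.$$

Every cell of $\mathcal Q_{j-1}$ meets a cell of $\mathcal Q_j$. A cell of layer $j$ meets at most $H=(D+1)17^D$ cells of layer $j-1$. Given $\mathcal Q_j$, there are thus at most $2^{H|\mathcal Q_j|}$ choices for $\mathcal Q_{j-1}$. By (16), the product of these numbers over all the layers is at most $2^{H(D+1)m}$.

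Finally, given $\mathcal Q_{j_0}$, the set $U$ is chosen from at most $(b+D)r_{j_0}^D|\mathcal Q_{j_0}|\le Cm$ checks. Altogether, there are at most $C_1^m$ possible sets $U$, for a constant $C_1$.

For $k=j_0-1$, the number $\lambda$ is a constant. The subset estimate, applied directly to the at most $(b+D)(2L)^D$ checks, gives the same conclusion.

By (8), the probability in (15) is at most $\sum_{m\ge W}(C_1\varepsilon)^m$. This is at most $(2C_1\varepsilon)^W$ when $2C_1\varepsilon\le1$, and otherwise (15) is trivial. Thus (15) holds.

For $k=J$ we have $\lambda L^D\le1$, so (15) applies to every $W\ge1$. By (13), it bounds the number of checks violated by $\Phi(u)$.

Next, apply (15) for every $k$ with $W=\max(2^{-2^k}L^D,L^{D-1})$. The number of values of $k$ is at most $2^{L^{D-1}}$, and can be absorbed in the constant. Outside an event of probability at most $(C\varepsilon)^{L^{D-1}}$, (14) gives

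$$d(\Phi(u),\bar u)\le(D+1)Db\Big(L^D\sum_{j\ge j_0}r_j^D2^{-2^{j-1}}+2L^{D-1}r_J^D\Big).$$

Given $\delta>0$, the right side is at most $\delta L^D$ if first $j_0$ and then $L$ are taken large enough. We summarize.

**Lemma 3.** *Given $D\ge2$, $b$ and $\delta>0$, there are $j_0$ and $C_2$ such that, for all large $L$, every $\varepsilon$-distribution on $\mathcal P^*$ satisfies*

$$P\{|\sigma(\Phi(u))|\ge W\}\le(C_2\varepsilon)^W\qquad(W\ge1), \tag{17}$$

$$P\{d(\Phi(u),\bar u)>\delta L^D\}\le(C_2\varepsilon)^{L^{D-1}}. \tag{18}$$

When $\mathcal P^*$ is represented as in Lemma 1, we have $\varepsilon=Ce^{-2\beta}$. There is then a constant $\beta_0\ge2$ such that

$$C_2\varepsilon\le e^{-\beta}\le\tfrac14\qquad\text{for }\beta\ge\beta_0 . \tag{19}$$

### 3.4 Safe Storage

Suppose that $\mathcal P$ has $M$ codewords and *energy barrier* at least $\Delta$. This means that every sequence of single-variable changes from one codeword to another passes through an assignment violating at least $\Delta$ checks.

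For a codeword $z$, let $K_z$ be the set of assignments reachable from $z$ by single-variable changes through assignments that violate fewer than $\Delta$ checks. These sets are disjoint, and $K_z=z+K_0$.

Build $\mathcal P^*$, taking $\delta=1$ in Lemma 3, and represent it by a nested network. Let $A_z$ be the set of network states for which $\Phi(u)\in K_z$. Let $\partial_z$ be the subset of $A_z$ on which $|\sigma(\Phi(u))|\ge\Delta/2$.

Suppose that $\Delta\ge C(\ln L)^{4D}$, with $C$ large. Each variable of $\mathcal P$ occurs in at most $2b$ checks. By (12), the values of $\Phi(u)$ before and after a neuron flip are joined by single-variable changes that affect at most $\Delta/2$ checks in all. A flip from $A_z\setminus\partial_z$ therefore stays in $A_z$.

By (11) and the invariance of (5), neither $\pi(A_z)$ nor $\pi(\partial_z)$ depends on $z$. Using (17) and (19), first with $W=1$ and then with $W=\Delta/2$, we obtain

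$$\pi(A_z)\ge\frac1{2M},\qquad \pi(\partial_z)\le\frac{e^{-\beta\Delta/2}}M .$$

The network has $N=(2\kappa L)^D$ neurons, so $2N\le e^{\beta\Delta/4}$ for large $L$. Substitution in (7) gives the following.

**Theorem 2.** *For $D\ge2$ and $b\ge1$ there are $C,S,\beta_0,L_0$ with the following property. For every $b$-system of side $L\ge L_0$ with energy barrier at least $\Delta\ge C(\ln L)^{4D}$, there is an $S$-nested network of side at most $CL$, with disjoint nonempty sets of states $A_z$ indexed by the codewords. For every $\beta\ge\beta_0$, the network started from $\pi(\cdot\mid A_z)$ leaves $A_z$ by time $\tau$ with probability at most $\tau e^{-\beta\Delta/4}$.*

### 3.5 On the Retrieval of Patterns

It remains to choose $\mathcal P$. We lay out an expander code along wires, following the subdivision idea of [11], [12].

We use the following standard fact ([6]; [27], Chapter 8). There is $\gamma\in(0,1)$ such that, for every large even $n$, there is a bipartite multigraph with $n$ left vertices of degree 8 and $n/2$ right vertices of degree 16, in which every set $R$ of at most $\gamma n$ left vertices has at least $6|R|$ neighbors. Counting edges shows that at least $4|R|$ of these neighbors are joined to $R$ by exactly one edge.

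Let $L$ be even and $n=L^{D-1}$. Place the left vertices at distinct points of the bottom face of $\{0,\dots,L-1\}^D$, and do the same for the right vertices. By König's edge-coloring theorem, the edges split into 16 matchings. Each matching extends to a permutation of the face.

A permutation of a product set $Y\times Z$ is a composition of three permutations, of which the first and last change only the $Y$ coordinate and the middle one changes only the $Z$ coordinate. To see this, draw for each point an edge from its initial $Z$ coordinate to its final one. Color the edges of this regular bipartite multigraph properly by the elements of $Y$, and use the color as the intermediate $Y$ coordinate. By induction, a permutation of the face is a composition of $2D-3$ permutations, each changing one fixed coordinate.

Route a permutation that changes coordinate $i$ as follows. From a point $p$, rise to height $p_i$, move in direction $i$ until above the image of $p$, and descend. These walks visit each lattice vertex a bounded number of times. Concatenate them, and precede each route by a trip to the top face and back. Every edge of the expander has now become a *wire*: a walk of length between $L$ and $6DL$. Together, the wires visit each vertex a bounded number of times.

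Give each left vertex a *root* variable, on the lattice edge above it. Give each step of each wire its own variable. Require the first variable of a wire to equal its root, and consecutive variables to be equal. At each right vertex, require the last variables of its 16 wires to have even sum.

This is a $b$-system $\mathcal P$ of side $L$, with $b$ depending only on $D$. It has $M\ge2^{n/2}$ codewords. The all-ones assignment is one of them, since every check has 2 or 16 variables.

Suppose that an assignment $v$ violates $e$ checks, and let $R$ be the set of its roots equal to 1. Call a wire *broken* if one of its equality checks is violated. At most $e$ wires are broken. A right vertex joined to $R$ by exactly one edge has either a broken wire or a violated check of its own, so there are at most $e$ such vertices.

If $|R|\le\gamma n$, it follows that $|R|\le e/4$. All the ones of $v$ then lie on these roots and on at most $8|R|+e\le3e$ wires. If $|R|>\gamma n$, at least $8\gamma n-e$ wires consist entirely of ones. Applying this to $v+z$, we find that for every codeword $z$

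$$d(v,z)\le20DLe\qquad\text{or}\qquad d(v,z)\ge L(8\gamma n-e). \tag{20}$$

In particular, distinct codewords are at distance at least $8\gamma L^D$.

Build $\mathcal P^*$, taking $\delta=\gamma$ in Lemma 3. Apply Lemma 1 with the extension of the all-ones codeword. Each variable of $\mathcal P$ is then a single neuron, and we call these neurons *visible*.

Put $\rho=\lceil2\gamma L^D\rceil$. Let $A_z$ now be the set of states whose visible part is within Hamming distance $\rho$ of $z$. Let $\partial_z$ be the subset at distance exactly $\rho$. For large $L$, distinct codewords are at least $3\rho$ apart, so the sets $A_z$ are disjoint.

Let $\beta\ge\beta_0$ and $W=\gamma n/(20D)$. By (17)–(19), outside an event of probability at most $2e^{-\beta W}$ we have

$$|\sigma(\Phi(u))|<W\qquad\text{and}\qquad d(\Phi(u),\bar u)\le\gamma L^D .$$

In that case, by (20), the distance from $\Phi(u)$ to any codeword is less than $\gamma L^D$ or at least $7\gamma L^D$. The distance from $\bar u$ to that codeword is then less than $2\gamma L^D$ or at least $6\gamma L^D$, and so it is not $\rho$. Thus the union of the sets $\partial_z$ has probability at most $2e^{-\beta W}$.

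On the other hand, (17) with $W=1$ and (18) show that, with probability at least $1/2$, $\Phi(u)$ is a codeword within distance $\gamma L^D$ of $\bar u$. Thus the union of the sets $A_z$ has probability at least $1/2$.

By the invariance of (5), neither $\pi(A_z)$ nor $\pi(\partial_z)$ depends on $z$. Hence

$$\pi(\partial_z)/\pi(A_z)\le4e^{-\beta W}.$$

We substitute this in (7). The factor $4N$ is polynomial in $L$ and is absorbed in the exponent. The network has side $2\kappa L$, and any larger side is reached by adding disconnected neurons. Writing $L$ once more for the side of the network, we obtain the main result.

**Theorem 3.** *For every $D\ge2$ there are $c>0$, $S$, $\beta_0$ and $L_0$ such that, for every $L\ge L_0$, there is an $S$-nested network of $N=L^D$ neurons with the following properties.*

*(i) There are an integer $\rho\ge cN$ and at least $2^{cL^{D-1}}$ patterns on a set of visible neurons, at mutual Hamming distance at least $3\rho$.*

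*(ii) For a pattern $z$, let $A_z$ be the set of states whose visible part is within distance $\rho$ of $z$. For every $\beta\ge\beta_0$, the network started from $\pi(\cdot\mid A_z)$ leaves $A_z$ by time $\tau$ with probability at most $\tau\exp(-c\beta L^{D-1})$.*

As long as the state remains in $A_z$, the stored pattern is the one nearest to the visible neurons. By averaging, for given $\beta$ and $\tau$, each $A_z$ contains a single initial state that obeys the same bound.

Shorter lifetimes allow denser storage. Enlarge $L_0$ so that $cL_0^{D-1}\ge4$, and suppose that $\beta\le\ln\tau\le\frac12c\beta L^{D-1}$. Let

$$\ell=\max\Big\{L_0,\ \Big\lceil\big(2\ln\tau/(c\beta)\big)^{1/(D-1)}\Big\rceil\Big\},$$

which is at most $L$. Fill the cube with at least $N/(2\ell)^D$ disjoint copies of the network of side $\ell$, and store an independent, uniformly chosen pattern in each.

Each copy fails by time $\tau$ with probability at most $1/\tau\le1/4$. By Fano's inequality, it retains at least $\frac34c\ell^{D-1}-1\ge\frac12c\ell^{D-1}$ bits. The copies are independent, so these amounts add, giving at least $c'N/\ell$ bits. Since $\ell\le C(\ln\tau/\beta)^{1/(D-1)}$, this matches Theorem 1.

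**Theorem 4.** *Let $D\ge2$, let $c,S,\beta_0,L_0$ be as above, and fix $w\ge2DS$. Suppose that $L\ge L_0$, $\beta\ge\beta_0$ and $\beta\le\ln\tau\le\frac12c\beta L^{D-1}$. Then the supremum of $I(\tau)$ over the $w$-local networks of $N=L^D$ neurons lies between two positive constant multiples of*

$$N(\beta/\ln\tau)^{1/(D-1)} .$$

*The constants depend only on $D$ and $w$, and the lower bound is attained by an $S$-nested network.*

If also $\tau\ge N^2$, all the copies remain correct throughout $[0,\tau]$ with probability at least $1-1/N$.

## 4 Examples

The action of the layers is easily seen on a single straight wire. On its own, the wire can be broken anywhere at the cost of one violated check. In a box that it crosses, the only nonempty closed set consists of all its checks in the box. Their sum compares the entering variable with the leaving one, so the corresponding monitor is a second wire, running around the shell.

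After the first stage, a lone break in the core of a cell crossed by the wire forces violations in at least $2^J$ monitors. These monitors are long, and would themselves break thermally. They are protected by the next layer, and so on, down to a layer of bounded period. The number of layers grows with $L$, but by (G2) at most $D$ monitors meet at any point.

For a comparison of capacities, take $D=2$. A ferromagnetic square of side $L$ holds one bit for a time exponential in $L$ [5]. By Theorem 3, a nested network of the same area, with bounded synapses and wire lengths, holds $cL$ bits for a time exponential in $L$. By Theorem 1, neither order can be improved.

For a prescribed lifetime $\tau$ at a fixed low noise level, disconnected ferromagnetic squares store on the order of $N/(\ln\tau)^2$ bits. The nested networks store on the order of $N/\ln\tau$ bits. If $s$ denotes the number of bits per neuron, the optimal tradeoff in two dimensions reads $\ln\tau\asymp\beta/s$. This has the form of the relation proposed by Adam and Gibbs [28] for glasses.

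## 5 Conclusion

At sufficiently low noise, small Hebbian subnetworks, nested to a bounded degree, retain within a constant factor as much information as any symmetric local network can retain for the same time. The layers add no patterns. Their role is to turn an energy barrier into a lifetime.

This paper has considered the retention of designed patterns, with exact synaptic values. The constants, including $\beta_0$, are large, and the networks are not translation invariant. The initial states are thermal states near the patterns, or single states selected from among them. Retention from an exact ground state or from an arbitrary corrupted probe, and tolerance to perturbations of the synapses, have not been proved here.
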